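# The Worst-Case Overhead of Prefix-free Codes in Linear Quadratic Control with Side Information and Non-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear quadratic control when the controller measures $m$ state coordinates directly and learns about the other $n$ from prefix-free codewords. For Gaussian noise, Cuvelier and Tanaka showed that the minimum directed information $F$ is achievable with an overhead of about $0.755n+2$ bits per step. We drop the Gaussian assumption and allow any martingale difference noise with a fixed finite covariance. As in their result, the encoder sees the whole state and shares randomness with the decoder. Our codebooks may depend on everything the decoder knows. At every cost above the full-information minimum, we achieve an overhead below theirs and at most $2+\log_2(2+n+n\ln n)$ bits. We also construct plants, with bounded IID noise and one scalar of side information, on which every code has overhead at least $\log_2n+\log_2\log_2n-O(1)$. More precisely, for $m\ge1$ the worst overhead among problems with $F\le r$ is $\log_2(2+\min\{r,n\ln n\})$, up to an absolute additive constant.

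## I. Introduction

We consider a linear plant whose state is observed by a remote encoder. The controller observes part of the state itself, called the *side information* (SI), and receives one prefix-free binary codeword per step. Under a quadratic cost constraint, the average codeword length is at least the minimum $F$ of a causally conditioned directed information (DI). We call the excess of the best achievable length over $F$ the *overhead*. The main theorem of Cuvelier and Tanaka [1, Theorem VI.3] bounds the overhead by

$$2+\frac n2\log_2\frac{\pi e}{3}\tag{1}$$

bits when the noise is Gaussian and $n$ coordinates are hidden from the controller. We determine, up to an additive constant, the best bound of this kind that holds for all noise laws.

Entropy-coded dithered quantization was used to approach the DI bound for scalar feedback loops in [2] and for MIMO plants in [3]. Without SI, the overhead for Gaussian noise was later reduced to about $0.254$ bits per dimension plus a constant [4], [5], and lattice quantizers reduce it further in high dimension. The Gaussian DI minimization with SI is studied in [1], [6], [7]. These analyses rest on the linear/Gaussian form of the optimal test channel, which is lost for other noise laws.

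Two results without SI cover non-Gaussian noise. Kostina and Hassibi [8, Theorem 2] assume a regular noise density and a nonsingular weighting matrix. Their overhead is $O(\log n)$ plus a term that depends on the density and vanishes at high resolution. Atay, Chandrasekaran and Kostina [9] apply the strong functional representation lemma [10], [11] at each step. For general plants they obtain an overhead of $\log_2(F+3.4)+2$, up to a term that vanishes with the horizon. This bound diverges as the cost constraint tightens.

Our contributions, for the model of Section II, are the following.

1. We bound the overhead by $2+\log_2(2+d+d\ln d)$, where $d$ is at most $n$ and at most the number of inputs. The bound holds for every admissible noise law and at every rate. Combined with a scalar quantizer for small $d$, it is below (1) for every $n$ (Theorem IV.2).
2. We show that both growing terms, $\log_2d$ and $\log_2\log_2d$, are necessary. The example has $m=1$ and meets the assumptions of [1] other than Gaussianity (Theorem V.3).
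3. We deduce the worst-case overhead jointly in dimension and rate for every $m\ge1$. It follows the $\log_2F$ law of [9] until $F$ is of order $n\ln n$, and then stops growing (Theorem V.4).

Sharpness refers to the worst case over plants and noise laws. For Gaussian noise alone we do not claim to improve on the specialized bounds that followed [1]. Our codes are time varying, and we make no claim about their complexity.

**Notation:** We write $x_{1:t}=(x_1,\dots,x_t)$ and $\|x\|_Q^2=x^{\mathrm T}Qx$. Markov chains are written $A\leftrightarrow B\leftrightarrow C$. Random variables take values in standard Borel spaces. Entropy $H$, differential entropy $h$ and mutual information $I$ are in nats. Codeword lengths $\ell$ and the rates $L,F$ are in bits. *Gibbs' inequality* is the bound $H(A|B)\le\mathbb E[-\ln g(A|B)]$ for any conditional PMF $g$, and its analogue for densities. The letter $C$ denotes absolute constants that may change from line to line.

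## II. System model and problem formulation

The state $x_t=(x^1_t,x^2_t)\in\mathbb R^n\times\mathbb R^m$ obeys

$$x_{t+1}=Ax_t+Bu_t+w_t,$$

with $(A,B)$ stabilizable. We assume only that

$$\mathbb E\|x_1\|^2<\infty,\qquad \mathbb E[w_t\mid x_1,w_{1:t-1}]=0,\qquad \mathbb E[w_tw_t^{\mathrm T}]=W.\tag{2}$$

Given $Q,R\succ0$, the control constraint is

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\big[\|x_{t+1}\|_Q^2+\|u_t\|_R^2\big]\le\gamma.\tag{3}$$

The encoder and decoder share a random variable $\omega$ independent of $(x_1,w_{1:\infty})$. The codeword $a_t\in\{0,1\}^*$ is a function of $(\omega,x_{1:t})$, and $u_t$ is a function of $(\omega,a_{1:t},x^2_{1:t})$. Private randomization is covered by including it in $\omega$.

Conditionally on $(\omega,a_{1:t-1},x^2_{1:t})$, the possible values of $a_t$ must form a prefix-free set. This is the analogue with SI of Prefix Constraint 1 in [5], and it includes the dithered scheme of [1]. Define

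$$L(\gamma)=\inf\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[\ell(a_t)],$$

with the infimum over codes satisfying (3).

The benchmark is that of [1, Section IV]:

$$F(\gamma)=\inf\ \limsup_{T\to\infty}\frac1{T\ln2}\sum_{t=1}^TI(x_{1:t};y_t\mid y_{1:t-1},x^2_{1:t}).$$

Here the infimum is over kernels $\mathbb P(y_t|x_{1:t},y_{1:t-1})$ and $\mathbb P(u_t|y_{1:t},x^2_{1:t},u_{1:t-1})$ satisfying (3). The variable $y_t$ need not be discrete, and $F$ is evaluated under the actual noise law.

Let $S$ be the stabilizing solution of

$$S=Q+A^{\mathrm T}(S-SBM^{-1}B^{\mathrm T}S)A,\qquad M=B^{\mathrm T}SB+R.\tag{4}$$

Partition $K=-M^{-1}B^{\mathrm T}SA$ as $[K_1\ K_2]$ according to $(x^1,x^2)$, and put

$$d=\operatorname{rank}K_1\le n,\qquad D=\gamma-\operatorname{Tr}(SW).$$

We assume $D>0$ throughout. If $d=0$, the controller can apply $Kx_t$ unaided and $L=F=0$. The arguments below therefore take $d\ge1$.

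## III. Rate distortion formulation and converse

### A. An equivalent tracking problem

Let $\bar x_1=x_1$ and $\bar x_{t+1}=A\bar x_t+w_t$ be the uncontrolled state, and let $X=\bar x_{1:\infty}$. Factor $M^{1/2}K_1=VG$, where $V$ has $d$ orthonormal columns. Set

$$z_t=G\bar x^1_t\in\mathbb R^d,\qquad s_t=\bar x^2_t.$$

A *test channel* is a sequence $\{y_t\}$ with $y_{1:t}\leftrightarrow\bar x_{1:t}\leftrightarrow X$ for all $t$, together with estimates $\hat z_t$ that are functions of $(y_{1:t},s_{1:t})$. Its information cost is

$$J_T(y)=\sum_{t=1}^TI(X;y_t\mid y_{1:t-1},s_{1:t}).$$

A *tracking code* has codewords $a_t$ that are functions of $(\omega,\bar x_{1:t})$ and are prefix-free given $(\omega,a_{1:t-1},s_{1:t})$. Its estimates $\hat z_t$ are functions of $(\omega,a_{1:t},s_{1:t})$.

Either object is *feasible* if $\limsup_TD_T\le D$, where

$$D_T=\frac1T\sum_{t=1}^T\mathbb E\|z_t-\hat z_t\|^2.$$

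The next lemma is a form of the usual separation of control from estimation (cf. [8]). It is proved in Appendix A.

**Lemma III.1.** *$L(\gamma)$ is the infimum of $\limsup_T\frac1T\sum_{t\le T}\mathbb E[\ell(a_t)]$ over feasible tracking codes. $F(\gamma)\ln2$ is the infimum of $\limsup_TJ_T(y)/T$ over feasible test channels.*

The converse of [1] carries over (cf. [12] for shared randomness).

**Theorem III.2.** $L(\gamma)\ge F(\gamma)$.

*Proof.* A tracking code defines the test channel $y_1=(\omega,a_1)$ and $y_t=a_t$ for $t>1$. Since $\omega$ is independent of $X$, the $t$-th term of $J_T(y)$ is at most $H(a_t|\omega,a_{1:t-1},s_{1:t})$. By Kraft's inequality this is at most $\mathbb E[\ell(a_t)]\ln2$. ∎

### B. Smoothing a test channel

A nearly optimal test channel has no known form. We replace it by one whose output lies in $\mathbb R^d$ and has a bounded density. To do so, we move the estimate slightly toward $z_t$ and spend the distortion saved on independent noise. The case $\alpha=1$ below is a causal version of the comparison of Ziv [13] and Zamir and Feder [14].

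**Lemma III.3.** *Let $y$ be a test channel with $J_T(y)$ and $D_T$ finite, and let $0<\alpha\le1$. Let $\nu_t\in\mathbb R^d$ be IID and independent of $(X,y_{1:\infty})$, with zero mean, $\mathbb E\|\nu_t\|^2=\sigma^2$, and $h(\nu_t)$ finite. Then*

$$v_t=\hat z_t+\alpha(z_t-\hat z_t)+\nu_t$$

*is a test channel, and*

$$\frac{J_T(v)}T\le\frac{J_T(y)}T+\frac d2\ln\frac{2\pi e(\alpha^2D_T+\sigma^2)}d-h(\nu_1).\tag{5}$$

*Proof.* Let $y'_t=(y_t,v_t)$. Since $y'_{1:t}$ is a function of $(\bar x_{1:t},y_{1:t},\nu_{1:t})$, both $y'$ and $v$ are test channels. The $t$-th term of $J_T(y')$ is

$$I(X;y_t|y_{1:t-1},v_{1:t-1},s_{1:t})+I(X;v_t|y_{1:t},v_{1:t-1},s_{1:t}).$$

The first summand is at most $I(X;y_t|y_{1:t-1},s_{1:t})$, because $v_{1:t-1}\leftrightarrow(X,y_{1:t-1})\leftrightarrow y_t$. The second is at most $h(\alpha(z_t-\hat z_t)+\nu_t)-h(\nu_t)$. The Gaussian maximum entropy bound and Jensen's inequality give (5) with $y'$ in place of $v$.

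It remains to show that $J_T(v)\le J_T(y')$. Put $\Xi_t=I(X;y'_{1:t}|v_{1:t},s_{1:t})$ and $\Xi_0=0$. Expanding $I(X;y'_{1:t}|v_{1:t-1},s_{1:t})$ in two ways gives

$$I(X;v_t|v_{1:t-1},s_{1:t})+\Xi_t=I(X;y'_{1:t-1}|v_{1:t-1},s_{1:t})+I(X;y'_t|y'_{1:t-1},s_{1:t}).$$

Since $s_t$ is a function of $X$, the first term on the right is at most $\Xi_{t-1}$. By induction all terms are finite for $t\le T$. Summing yields $J_T(v)+\Xi_T\le J_T(y')$. ∎

## IV. Quantization and prefix-free coding

Consider random variables $(\chi,c,v)$ with $I=I(\chi;v|c)<\infty$. The encoder knows $(\chi,c)$ and the decoder knows $c$. A code *simulates* $v$ if the decoder's output has the law of $v$ given $(\chi,c)$. The code may use fresh shared randomness, and must be prefix-free given that randomness and $c$.

We use two known simulations. Each includes one bit for Shannon coding.

- **(S1)** Suppose $v$ is a function of $\chi$ plus independent noise that is uniform on a centered cube. Subtractively dithered uniform quantization simulates $v$ with $\mathbb E[\ell]\le I/\ln2+1$. Indeed, the entropy of the quantizer output given the dither and $c$ equals $I$ [14].
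- **(S2)** Any $v$ can be simulated with $\mathbb E[\ell]\le I/\ln2+\log_2(I/\ln2+3.4)+2$. This is the conditional strong functional representation lemma of [11], as stated in [9, Lemma 1].

We also need a simulation whose excess length does not depend on $I$. The following is a variant of the ring toss code of Hill, Alajaji, Linder and Flamich [15], with weights normalized as in [16]. Appendix B gives a direct proof.

**Lemma IV.1.** *Suppose $v\in\mathbb R^d$ has a conditional density $f(v|\chi,c)\le f_{\max}$, and $\mu=h(v|\chi,c)+\ln f_{\max}$ is finite. Then $v$ can be simulated with*

$$\mathbb E[\ell]\le\frac I{\ln2}+\log_2(1+\mu)+\log_2e+1.$$

**Theorem IV.2.** *For every plant of Section II and every $\gamma>\operatorname{Tr}(SW)$,*

$$L(\gamma)\le F(\gamma)+\min\Big\{2+\log_2(2+d+d\ln d),\ \ 1+\frac d2\log_2\frac{\pi e}3,\ \ 2+\log_2(F(\gamma)+3.4)\Big\}.$$

The second entry is less than (1). The third is the bound of [9], with the SI added to the conditioning.

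*Proof.* Assume $F=F(\gamma)<\infty$ and fix $\varepsilon>0$. By Lemma III.1 there is a feasible test channel $y$ with $\limsup_TJ_T(y)/T\le(F+\varepsilon)\ln2$.

As in [9], a test channel $v$ can be simulated step by step. At time $t$, take $\chi=\bar x_{1:t}$ and $c=(v_{1:t-1},s_{1:t})$, and use fresh shared randomness. Because $v_t\leftrightarrow(\bar x_{1:t},v_{1:t-1})\leftrightarrow X$, induction shows that the joint law of $(X,v_{1:t})$ is reproduced exactly. The result is a tracking code with the distortion of $v$. The terms $I(\chi;v_t|c)$ sum to $J_T(v)$.

*First entry.* Apply Lemma III.3 with

$$\alpha=1/d,\qquad\sigma^2=(2\alpha-\alpha^2)D\ge D/d,\qquad\nu_t\sim\mathcal N\big(0,(\sigma^2/d)I_d\big).$$

Use $v_t$ itself as the estimate. Its average distortion is $D'_T=(1-\alpha)^2D_T+\sigma^2$, so $v$ is feasible. By (5),

$$\limsup_T\frac{J_T(v)}T-(F+\varepsilon)\ln2\le\frac d2\ln\Big(1+\frac1{2d-1}\Big)\le\frac{\ln2}2.$$

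The last step is an equality for $d=1$. For $d\ge2$ the middle expression is at most $1/3$.

Given $(\bar x_{1:t},v_{1:t-1})$, the law of $v_t$ is a mixture of translates of the law of $\nu_t$. Its density is therefore at most $f_{\max}=(2\pi\sigma^2/d)^{-d/2}$. Since $z_t$ is a function of $\bar x_t$, the parameter in Lemma IV.1 satisfies

$$\mu_t\le h(v_t-z_t)+\ln f_{\max}\le\frac d2\ln\frac{e\,\mathbb E\|v_t-z_t\|^2}{\sigma^2}.$$

Jensen's inequality gives

$$\limsup_T\frac1T\sum_{t\le T}\mu_t\le\limsup_T\frac d2\ln\frac{eD'_T}{\sigma^2}\le\frac d2\ln(ed).$$

Apply Lemma IV.1 at each step and use Jensen's inequality again. This gives

$$L\le F+\varepsilon+\frac12+\log_2\Big(1+\frac d2\ln(ed)\Big)+\log_2e+1\le F+\varepsilon+2+\log_2(2+d+d\ln d).$$

*Second entry.* Take $\alpha=1$ and $\nu_t$ uniform on the centered cube of side $\sqrt{12D/d}$. Then $v_t=z_t+\nu_t$ has distortion $\sigma^2=D$. The added term in (5) has limit superior at most $\frac d2\ln\frac{\pi e}3$. Apply (S1) at each step.

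*Third entry.* Apply (S2) to $y$ at each step and use Jensen's inequality.

In each case, let $\varepsilon\to0$. ∎

## V. A matching converse

Our example combines two sources. The first costs every quantizer about $\ln q$ excess nats, where $q$ is proportional to the dimension. The second must be described at one of $k$ resolutions, with $k$ of order $\ln q$. The SI reveals the resolution one step later, as in source coding with feedforward [17].

A test channel can keep the resolution hidden until the SI reveals it. We show that an efficient code cannot, because the probability of its codeword identifies the resolution. This wastes another $\ln k$ nats, and the two losses add.

### A. A one-step inequality

**Lemma V.1.** *For each $q\ge1$ there are random vectors $\zeta,\zeta^\circ\in[-2,2]^q$ with the following properties. The vector $\zeta$ has zero mean and positive definite covariance, and*

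$$\Lambda_q:=I(\zeta;\zeta^\circ)+\mathbb E\|\zeta-\zeta^\circ\|^2\le Cq.$$

*For every discrete function $a$ of $\zeta$ and every estimate $\hat\zeta(a)$,*

$$H(a)+\mathbb E\|\zeta-\hat\zeta\|^2\ge\Lambda_q+\ln q-C.$$

The proof is in Appendix C. It spreads the information density over a range of order $q$, an idea used in [18], [10] to bound the cost of simulating a prescribed channel. Here the quantizer is free to realize any channel.

Fix $q\ge64$. Put $k=\lfloor\frac13\log_2q\rfloor\ge2$ and $\Delta_j=2^{-j}$. Let $j$ be uniform on $\{1,\dots,k\}$ and $p$ uniform on $[0,q)^q$, with $\zeta,j,p$ independent. Write

$$p=\Delta_j\kappa+\rho,\qquad\kappa\in\mathbb Z^q,\quad\rho\in[0,\Delta_j)^q.$$

Given $j$, the variables $\kappa$ and $\rho$ are independent and uniform. Define

$$H_j=q\ln\frac q{\Delta_j},\qquad Z_j=\int_{-\Delta_j/2}^{\Delta_j/2}e^{-x^2}dx,\qquad\Lambda^*=\Lambda_q+q\,\mathbb E\ln\frac q{Z_j}.$$

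Then $H(\kappa|j,\rho)=\mathbb EH_j$. Since $Z_j\ge\Delta_j/e$,

$$\Lambda^*\le\mathbb EH_j+Cq\le Cq\ln q.\tag{6}$$

**Lemma V.2.** *For every discrete function $a$ of $(\zeta,j,p)$ and all estimates $\hat\zeta(a),\hat p(a)$,*

$$\Phi:=H(a)+H(\kappa|a,j,\rho)+\mathbb E\|\zeta-\hat\zeta\|^2+\mathbb E\|p-\hat p\|^2\ge\Lambda^*+\ln(qk)-C.$$

*Proof.* Assume $\Phi<\infty$. The chain rule gives

$$H(a)=I(a;j)+I(a;\rho|j)+I(a;\kappa|j,\rho)+H(a|j,p).$$

Hence

$$\Phi-\Lambda^*=I(a;j)+T_1+T_2,\tag{7}$$

where

$$T_1=H(a|j,p)+\mathbb E\|\zeta-\hat\zeta\|^2-\Lambda_q,$$

$$T_2=I(a;\rho|j)+\mathbb E\|p-\hat p\|^2+q\,\mathbb E\ln(Z_j/\Delta_j).$$

Lemma V.1, applied for each value of $(j,p)$, gives $T_1\ge\ln q-C$.

Let $\delta$ be the distance from $p-\hat p$ to $\Delta_j\mathbb Z^q$. It is a function of $(a,j,\rho)$, and $\delta^2\le\min\{\|p-\hat p\|^2,q\Delta_j^2/4\}$. For fixed $(a,j)$, the function $\rho\mapsto e^{-\delta^2}/Z_j^q$ is a probability density on $[0,\Delta_j)^q$. Gibbs' inequality gives $h(\rho|a,j)\le\mathbb E\delta^2+q\,\mathbb E\ln Z_j$. Since $h(\rho|j)=q\,\mathbb E\ln\Delta_j$,

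$$T_2\ge\mathbb E\big[\|p-\hat p\|^2-\delta^2\big]\ge0.\tag{8}$$

If $T_1>\ln(qk)$ or $T_2>\ln k$, the lemma follows from (7). Suppose neither holds. It suffices to prove that $I(a;j)\ge\ln k-C$.

By (6) and (7),

$$H(a)\le\Phi\le\Lambda^*+\ln q+3\ln k\le\mathbb EH_j+Cq.\tag{9}$$

Since $4^k\le q^{2/3}$ and $\ln k\le q^{1/3}$, (8) gives

$$\mathbb E\big[\|p-\hat p\|^2/\Delta_j^2\big]\le q/4+4^kT_2\le2q.\tag{10}$$

Let $P$ be the PMF of $a$, and let $\imath=-\ln P(a)$. Bounding one term of a nonnegative sum by the whole sum,

$$\mathbb E\,e^{H_j-\imath-\|p-\hat p\|^2/\Delta_j^2}\le\sum_{a'}P(a')\,\mathbb E\,e^{H_j-\|p-\hat p(a')\|^2/\Delta_j^2}\le\pi^{q/2}.$$

The last step is a Gaussian integral, using that $p$ has density $q^{-q}$ given $j$. The inequality $x^+\le e^x$ and (10) now give

$$\mathbb E(H_j-\imath)^+\le1+\frac q2\ln\pi+2q.$$

Together with (9), this yields

$$\mathbb E|\imath-H_j|=\mathbb E(\imath-H_j)+2\,\mathbb E(H_j-\imath)^+\le Cq.$$

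We have $H_j=q\ln q+jq\ln2$. Thus $\hat\jmath=(\imath-q\ln q)/(q\ln2)$ is a function of $a$ with $\mathbb E|j-\hat\jmath|\le C$. Also $\sum_{i\in\mathbb Z}e^{-|i-x|}\le4$ for every real $x$. Gibbs' inequality gives $H(j|a)\le\mathbb E|j-\hat\jmath|+\ln4\le C$, as required. ∎

### B. The plant

Let $(\zeta_t,j_t,p_t)$ be IID copies of $(\zeta,j,p)$, with associated $\kappa_t,\rho_t$. Let $g_t\in[0,1)$ be the image of $(j_t,\rho_t)$ under a fixed Borel injection. Choose $\beta$ so large that

$$\sup_{x\in\mathbb R^q}\sum_{i\in\mathbb Z^q}\exp\big(-\tfrac12\beta^2\Delta_k^2\|i-x\|^2\big)\le e.\tag{11}$$

This is possible because the supremum tends to $1$ as $\beta\to\infty$.

The hidden state is $x^1_t=(\zeta_t,p_t,g_t,b_t,o_t)\in\mathbb R^{6q+1}$. The SI is scalar, and $u_t\in\mathbb R^{3q}$. The first three blocks of $x^1_t$ are pure noise, so their rows of $A$ and $B$ vanish. The remaining coordinates start at zero and obey

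$$b_{t+1}=\beta p_t+w^b_t,\qquad o_{t+1}=\sqrt2\,(\zeta_t,p_t,b_t)-u_t+w^o_t,\qquad x^2_{t+1}=g_t+w^2_t.$$

The coordinates of $\sqrt q\,w^b_t$, $w^o_t$ and $w^2_t$ are fair signs, independent of each other, over time, and of all the triples. In particular $\|w_t^b\|=1$. Formally, the state holds the centered versions of $p_t$ and $g_t$. Known constants affect neither information nor estimation error, so we suppress them.

The noise is IID, bounded and of zero mean, and its hidden and observed parts are independent. Its covariance is positive definite. For the block $(p_t,g_t)$, this is because $g_t$ takes $k\ge2$ equally likely values given $p_t$. The matrix $A$ is nilpotent, so $(A,B)$ is stabilizable.

Take $Q$ and $R$ to be identity matrices. No coordinate depends on the previous value of $o_t$, so $AB=0$, and (4) gives $SB=B$. It follows that $M=2I$ and $M^{1/2}Kx_t=(\zeta_t,p_t,b_t)$. The tracking problem therefore has

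$$d=3q,\qquad z_t=(\zeta_t,p_t,b_t),\qquad s_{t+1}=g_t+w^2_t.$$

Knowing $s_{t+1}$ is equivalent to knowing $(j_t,\rho_t,w^2_t)$.

**Theorem V.3.** *For each $q\ge64$, this plant has a cost level $\gamma>\operatorname{Tr}(SW)$ at which*

$$F(\gamma)\le Cq\ln q\qquad\text{and}\qquad L(\gamma)-F(\gamma)\ge\log_2(q\ln q)-C.$$

*Proof.* We first construct a test channel. Generate $\zeta^\circ_t$ from $\zeta_t$ as in Lemma V.1. Given $j_t$, let $\nu_t$ have fresh IID coordinates with density $e^{-x^2}/Z_{j_t}$ on $(-\Delta_{j_t}/2,\Delta_{j_t}/2)$. Put

$$y_t=(\zeta^\circ_t,\ p_t+\nu_t).$$

The vector $p_t$ is the point of $\rho_t+\Delta_{j_t}\mathbb Z^q$ nearest to $p_t+\nu_t$, so $(y_t,s_{t+1})$ determines it. For $t\ge2$ we may therefore use $\hat z_t=(\zeta^\circ_t,p_t+\nu_t,\beta p_{t-1})$. Its distortion is

$$D:=\mathbb E\|\zeta-\zeta^\circ\|^2+\mathbb E\|\nu\|^2+1.$$

Set $\gamma=\operatorname{Tr}(SW)+D$.

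The variables $(\zeta_t,j_t,p_t,y_t)$ are independent of $(y_{1:t-1},s_{1:t})$, and $y_t$ depends on $X$ only through $(\zeta_t,j_t,p_t)$. Each term of $J_T(y)$ thus equals

$$I(\zeta;\zeta^\circ)+h(p+\nu)-h(\nu|j)\le I(\zeta;\zeta^\circ)+q\ln(q+1)-\mathbb E\|\nu\|^2-q\,\mathbb E\ln Z_j.$$

Since $q\ln(1+1/q)\le1$,

$$F(\gamma)\ln2+D\le\Lambda^*+2.\tag{12}$$

With (6), this proves the first assertion.

Now take any feasible tracking code, with estimates $(\hat\zeta_t,\hat p_t,\hat b_t)$ and finite expected lengths. Let $\mathcal C_t=(\omega,a_{1:t-1},s_{1:t})$. Let $\mathcal C'_t$ consist of $\omega$, $\bar x_{1:t-1}$, and all coordinates of $\bar x_t$ except $(\zeta_t,p_t,g_t)$. Then $\mathcal C'_t$ determines $\mathcal C_t$ and is independent of $(\zeta_t,j_t,p_t)$.

Define $U_t=H(\kappa_t|\mathcal C_{t+1})$, so that $0\le U_t\le H_k$. Since $w^2_t$ is independent of $(\omega,\bar x_{1:t})$,

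$$U_t=H(\kappa_t|\mathcal C_t,a_t,j_t,\rho_t)\ge H(\kappa_t|\mathcal C'_t,a_t,j_t,\rho_t).$$

Given $\mathcal C'_t$, the codeword is a function of $(\zeta_t,j_t,p_t)$, and the estimates are functions of the codeword. Lemma V.2 therefore gives

$$H(a_t|\mathcal C'_t)+U_t+\mathbb E\|\zeta_t-\hat\zeta_t\|^2+\mathbb E\|p_t-\hat p_t\|^2\ge\Lambda^*+\ln(qk)-C.\tag{13}$$

Let $t\ge2$. Because $\mathcal C'_t$ determines $\kappa_{t-1}$,

$$H(a_t|\mathcal C_t)-H(a_t|\mathcal C'_t)\ge I(a_t;\kappa_{t-1}|\mathcal C_t)=U_{t-1}-H(\kappa_{t-1}|\mathcal C_t,a_t).\tag{14}$$

The vector $\hat\kappa=(\hat b_t/\beta-\rho_{t-1})/\Delta_{j_{t-1}}$ is a function of $(\mathcal C_t,a_t)$. It satisfies

$$\tfrac12\beta^2\Delta_k^2\|\kappa_{t-1}-\hat\kappa\|^2\le\tfrac12\|\beta p_{t-1}-\hat b_t\|^2\le\|b_t-\hat b_t\|^2+1.$$

By Gibbs' inequality and (11),

$$H(\kappa_{t-1}|\mathcal C_t,a_t)\le\mathbb E\|b_t-\hat b_t\|^2+2.\tag{15}$$

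Combining (13)–(15) with $\mathbb E[\ell(a_t)]\ln2\ge H(a_t|\mathcal C_t)$ gives

$$\mathbb E[\ell(a_t)]\ln2+\mathbb E\|z_t-\hat z_t\|^2\ge\Lambda^*+\ln(qk)-C+U_{t-1}-U_t.$$

Average over $t$. The $U_t$ are bounded and telescope, so $L(\gamma)\ln2+D\ge\Lambda^*+\ln(qk)-C$. Subtracting (12) and using $k\ge(\ln q)/6$ completes the proof. ∎

### C. The worst-case overhead

Let $\Gamma(n,m,r)$ be the supremum of $L(\gamma)-F(\gamma)$ over all problems of Section II with state dimensions $(n,m)$, any number of inputs, $\gamma>\operatorname{Tr}(SW)$, and finite $F(\gamma)\le r$. The two preceding theorems determine this quantity.

**Theorem V.4.** *There is an absolute constant $C$ such that, for all $n,m\ge1$ and $r\in[0,\infty]$,*

$$-C\ \le\ \Gamma(n,m,r)-\log_2\big(2+\min\{r,\,n\ln n\}\big)\ \le\ 3.$$

*In particular, $\Gamma(n,m,\infty)=\log_2n+\log_2\log_2n+O(1)$ for $n\ge2$. Both statements remain true if the noise is required to be IID and bounded, with block diagonal positive definite covariance.*

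*Proof.* Let $N=\min\{r,n\ln n\}$. The upper bound follows from Theorem IV.2, since $d\le n\le2+n\ln n$ and $r+3.4\le2(r+2)$.

For the lower bound, fix $C_1\ge14$ such that $F(\gamma)\le C_1q\ln q$ in Theorem V.3. If $N<64C_1\ln64$, it suffices that $\Gamma\ge0$, as a plant with $A=0$ shows.

Otherwise, let $q\ge64$ be the largest integer with $C_1q\ln q\le N$. Then $q\ln q\ge N/C$. Also $7q\ln(7q)\le14q\ln q\le n\ln n$, so $6q+1\le n$. Pad the plant of Theorem V.3 to dimensions $(n,m)$ with coordinates that are fresh independent signs and influence nothing else. The proof of that theorem applies unchanged. It gives $F(\gamma)\le r$ and $L(\gamma)-F(\gamma)\ge\log_2N-C$. ∎

## Appendix A: Proof of Lemma III.1

*The cost.* By (2), $w_t$ is orthogonal to $(x_t,u_t)$. Completing the square with (4) gives

$$\begin{aligned}\sum_{t=1}^T\mathbb E\big[\|x_{t+1}\|_Q^2+\|u_t\|_R^2\big]={}&T\operatorname{Tr}(SW)+\sum_{t=1}^T\mathbb E\|u_t-Kx_t\|_M^2\\&+\mathbb E\|x_1\|^2_{S-Q}-\mathbb E\|x_{T+1}\|^2_{S-Q}.\end{aligned}\tag{16}$$

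Finiteness of either sum implies that all second moments involved are finite. We claim that (3) is equivalent to

$$\limsup_T\frac1T\sum_{t=1}^T\mathbb E\|u_t-Kx_t\|_M^2\le D.\tag{17}$$

Since $S\succeq Q$, (17) implies (3).

Conversely, (3) and $Q\succ0$ give $\sum_{t\le T}\mathbb E\|x_{t+1}\|^2\le c_0T$ for some $c_0$ and all $T$. For $0<\varepsilon<1$, some integer $T'\in[T,(1+\varepsilon)T]$ then has $\mathbb E\|x_{T'+1}\|^2\le2c_0/\varepsilon$. Applying (16) at $T'$ bounds the sum in (17) by $(1+\varepsilon)T(D+o(1))+O(1/\varepsilon)$. Divide by $T$, let $T\to\infty$, and then let $\varepsilon\to0$.

Write $x_t=\bar x_t+\xi_t$, where $\xi_t$ is a linear function of $u_{1:t-1}$. Then

$$M^{1/2}(u_t-Kx_t)=M^{1/2}(u_t-K\xi_t-K_2s_t)-Vz_t.$$

Given a controller, the estimate $\hat z_t=V^{\mathrm T}M^{1/2}(u_t-K\xi_t-K_2s_t)$ satisfies $\|z_t-\hat z_t\|^2\le\|u_t-Kx_t\|_M^2$. Given estimates, equality is attained by

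$$u_t=K\xi_t+K_2s_t+M^{-1/2}V\hat z_t.\tag{18}$$

*Codes.* By induction, $(\omega,a_{1:t-1},x^2_{1:t})$ and $(\omega,a_{1:t-1},s_{1:t})$ determine each other, and each determines $\xi_{1:t}$. The encoder can thus pass between $x_{1:t}$ and $\bar x_{1:t}$. The two constructions above convert codes satisfying (3) into feasible tracking codes and back, with the same codewords.

*Kernels.* Realize the controller's kernels as functions of an independent seed $\omega'$. The same induction applies with $(\omega',y)$ in place of $(\omega,a)$. Moreover, $y_t\leftrightarrow(x_{1:t},y_{1:t-1})\leftrightarrow(X,\omega')$, and $x_{1:t}$ is a function of $(X,\omega',y_{1:t-1})$. Hence

$$I(x_{1:t};y_t|y_{1:t-1},x^2_{1:t})=I(X,\omega';y_t|y_{1:t-1},x^2_{1:t})\ge I(X;y_t|\omega',y_{1:t-1},s_{1:t}).$$

Adjoining $\omega'$ to $y_1$ gives a feasible test channel whose $J_T$ is at most the original DI.

Conversely, given a feasible test channel, use the controller (18). The encoder recovers $\bar x_{1:t}$ and applies $\mathbb P(y_t|\bar x_{1:t},y_{1:t-1})$. No seed is needed, and the last display holds with equality. ∎

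## Appendix B: Proof of Lemma IV.1

The shared randomness is a unit-intensity Poisson process $\{(v_i,\lambda_i,\tau_i)\}$ on $\mathbb R^d\times(0,\infty)^2$, enumerated without reference to $(\chi,c)$. Among the points with $\lambda_i<f(v_i|\chi,c)$, the encoder selects the one with smallest $\tau_i$. Call it $(v_*,\lambda_*,\tau_*)$.

The region under the graph of $f(\cdot|\chi,c)$ has volume one. Given $(\chi,c)$, the pair $(v_*,\lambda_*)$ is therefore uniform on that region, and $\tau_*$ is exponential with mean one. Thus $v_*$ has the required law, and $\lambda_*/f(v_*|\chi,c)$ is uniform on $(0,1)$. In particular $\mathbb E\ln(f_{\max}/\lambda_*)=1+\mu$, where $\mu\ge0$.

Let $f(v|c)$ be the density of $v$ given $c$. Define the probability density

$$g(\lambda)=\frac1{(1+\mu)\lambda}\Big(\frac\lambda{f_{\max}}\Big)^{1/(1+\mu)},\qquad0<\lambda<f_{\max},$$

and give point $i$ the weight $\pi_i=f(v_i|c)g(\lambda_i)e^{-\tau_i}$. By Campbell's formula, $\Sigma=\sum_i\pi_i$ has mean one. The selected point has positive weight $\pi_*$ almost surely.

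Both terminals know the PMF $\pi_i/\Sigma$, and the encoder sends the selected index with a Shannon code for it. Since $\mathbb E\ln\Sigma\le0$,

$$\mathbb E[\ell]\le1+\mathbb E[-\ln\pi_*]/\ln2.$$

Finally,

$$-\ln\pi_*=\ln\frac{f(v_*|\chi,c)}{f(v_*|c)}+\ln\frac{\lambda_*}{f(v_*|\chi,c)}+\ln(1+\mu)+\frac{\ln(f_{\max}/\lambda_*)}{1+\mu}+\tau_*.$$

The five terms have means $I$, $-1$, $\ln(1+\mu)$, $1$ and $1$. ∎

## Appendix C: Proof of Lemma V.1

*Two scalar sources with a common test channel.* For $i\in\{1,2\}$, let $\alpha_i>0$ solve $i\alpha_i\tanh\alpha_i=2$. Then $2<\alpha_1<3$ and $\alpha_2<1.25$.

Let $Y$ be a fair sign. Given $Y$, draw $i$ independent signs, each equal to $\sigma$ with probability $e^{\alpha_i\sigma Y}/(2\cosh\alpha_i)$. Let $\eta$ be $\alpha_i/2$ times their sum, and let $P_i$ be its law. Each $P_i$ is symmetric and has finite support in $[-2,2]$. For both values of $i$,

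$$\mathbb P(Y=y\mid\eta=x)=\frac{e^{2xy}}{2\cosh2x},\qquad y=\pm1.\tag{19}$$

Let $I_i=I(\eta;Y)$ in case $i$.

- For $i=1$, $H(Y|\eta)$ is the binary entropy of $1/(1+e^{2\alpha_1})<0.018$, which is below $0.091$.
- For $i=2$, $H(Y|\eta)\ge\mathbb P(\eta=0)\ln2=\ln2/(2\cosh^2\alpha_2)>0.097$.

Hence $I_1>I_2$.

Define $\phi(x)=x^2+1-\ln\cosh2x$ and $\psi(x,y)=(x-y)^2-\phi(x)$. For $y=\pm1$, (19) equals $\frac12e^{-\psi(x,y)}$. For real $y$, direct summation gives

$$\sum_xP_i(x)e^{-\psi(x,y)}=e^{1-y^2}\Big(\frac{\cosh\alpha_iy}{\cosh\alpha_i}\Big)^i.\tag{20}$$

The logarithm of (20) is even, with derivative $i\alpha_i\tanh(\alpha_iy)-2y$. By strict concavity of $\tanh$ on $(0,\infty)$, this derivative is positive on $(0,1)$ and negative on $(1,\infty)$. So (20) is at most one, with equality exactly at $y=\pm1$.

*The vector source.* Draw $\theta$ uniformly from $[0,1]$. Given $\theta$, let the coordinates of $\zeta$ be IID with law $P^\theta=(1-\theta)P_1+\theta P_2$. They have zero mean and positive variance, and are uncorrelated.

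Obtain $\zeta^\circ$ by applying (19) to each coordinate. It is uniform on $\{\pm1\}^q$ for every $\theta$. With $\Psi(x,y)=\sum_l\psi(x_l,y_l)$, we therefore have $I(\zeta;\zeta^\circ)=-\mathbb E\Psi(\zeta,\zeta^\circ)$. It follows that

$$\Lambda_q=\mathbb E\sum_l\phi(\zeta_l)\le Cq.\tag{21}$$

*A small-ball estimate.* We show that, for all $y\in[-2,2]^q$ and $r\in\mathbb R$,

$$\mathbb E\big[e^{-\Psi(\zeta,y)}\mathbf 1\{r-1<\Psi(\zeta,y)\le r\}\big]\le C/q.\tag{22}$$

For fixed $\theta$ we use the exponential tilting familiar from redundancy bounds such as [19]. Averaging over $\theta$ then gains a second factor of $q^{-1/2}$.

For scalar $y$, let $m_\theta(y)=\sum_xP^\theta(x)e^{-\psi(x,y)}\le1$. The left side of (22) equals

$$\int_0^1\Big(\prod_lm_\theta(y_l)\Big)\,\mathbb P_{\theta,y}(r-1<\Psi\le r)\,d\theta.\tag{23}$$

Under $\mathbb P_{\theta,y}$ the coordinates are independent, and coordinate $l$ has law $P^\theta(x)e^{-\psi(x,y_l)}/m_\theta(y_l)$.

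Let $E(\theta,y_l)$ and $\mathrm{Var}(\theta,y_l)$ be the mean and variance of $\psi(\cdot,y_l)$ under this law. Both are smooth on $[0,1]\times[-2,2]$. At $y_l=\pm1$ the variance is positive and $E=-(1-\theta)I_1-\theta I_2$, so $\partial_\theta E=I_1-I_2>0$. By compactness, there are an open neighborhood $\mathcal O$ of $\{\pm1\}$ and absolute constants $c,C_0>0$ such that, for all $\theta$:

- $\partial_\theta E\ge c$ and $\mathrm{Var}\ge c$ on $\mathcal O$;
- $m_\theta\le e^{-c}$ on $[-2,2]\setminus\mathcal O$;
- $|\partial_\theta E|\le C_0$ on $[-2,2]$.

Put $\varepsilon=c/(2c+2C_0)$. If more than $\varepsilon q$ coordinates of $y$ lie outside $\mathcal O$, then (23) is at most $e^{-c\varepsilon q}\le C/q$.

Otherwise, the mean $E_\theta$ of $\Psi$ under $\mathbb P_{\theta,y}$ satisfies $dE_\theta/d\theta\ge cq/2$, and its variance lies between $cq/2$ and $Cq$. We use the nonuniform Berry–Esseen theorem of Bikelis [20]. It applies to a sum of independent variables with total variance $\sigma^2$ and total third absolute central moment $\tau$. At each $x$, the distribution function of the standardized sum differs from the standard normal one by at most $C\tau\sigma^{-3}(1+|x|)^{-3}$.

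Our summands are uniformly bounded, so $\tau\le Cq$. Applying the theorem at both ends of the interval gives

$$\mathbb P_{\theta,y}(r-1<\Psi\le r)\le\frac C{\sqrt q}\Big(1+\frac{|r-E_\theta|}{\sqrt q}\Big)^{-3}.$$

Substituting in (23) and changing variables from $\theta$ to $E_\theta$ proves (22).

*The quantizer bound.* Summing (22) over the unit intervals below $r$ gives $\mathbb P(\Psi(\zeta,y)\le r)\le C_2e^r/q$, with $C_2$ absolute. For an event $\mathcal A$ of positive probability, put $r_0=\ln(q\,\mathbb P(\mathcal A)/C_2)$. Then $\mathbb P(\Psi(\zeta,y)\le r\mid\mathcal A)\le e^{r-r_0}$. Integrating over $r\le r_0$ yields

$$\mathbb E[\Psi(\zeta,y)\mid\mathcal A]\ge r_0-1.$$

We may assume $\hat\zeta\in[-2,2]^q$, since clipping does not increase the error. Apply the last inequality to each event $\{a=a'\}$ with $y=\hat\zeta(a')$, and average over $a'$. By (21),

$$\mathbb E\|\zeta-\hat\zeta\|^2-\Lambda_q=\mathbb E\Psi(\zeta,\hat\zeta)\ge\ln q-H(a)-\ln C_2-1.\qquad∎$$

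## References

[1] T. C. Cuvelier and T. Tanaka, "Rate of prefix-free codes in LQG control systems with side information," *Proc. CISS*, 2021; arXiv:2101.09329.

[2] E. I. Silva, M. S. Derpich, and J. Østergaard, "A framework for control system design subject to average data-rate constraints," *IEEE Trans. Autom. Control*, 2011.

[3] T. Tanaka, K. H. Johansson, T. Oechtering, H. Sandberg, and M. Skoglund, "Rate of prefix-free codes in LQG control systems," *Proc. ISIT*, 2016; arXiv:1604.01227.

[4] P. A. Stavrou, J. Østergaard, and C. D. Charalambous, "Zero-delay rate distortion via filtering for vector-valued Gaussian sources," arXiv:1810.00298.

[5] T. C. Cuvelier, T. Tanaka, and R. W. Heath Jr., "Time-invariant prefix coding for LQG control," arXiv:2204.00588.

[6] O. Sabag, P. Tian, V. Kostina, and B. Hassibi, "Reducing the LQG cost with minimal communication," arXiv:2109.12246.

[7] S. Li and H. Kim, "Minimum rate for partially observable linear systems with side information: LQG plants and Gaussian-Markov sources," arXiv:2608.26917.

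[8] V. Kostina and B. Hassibi, "Rate-cost tradeoffs in control," *IEEE Trans. Autom. Control*, 2019; arXiv:1612.02126.

[9] E. U. Atay, V. Chandrasekaran, and V. Kostina, "Rate-cost tradeoffs in nonlinear control," arXiv:2604.20369.

[10] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, no. 11, 2018.

[11] C. T. Li, "Discrete layered entropy, conditional compression and a tighter strong functional representation lemma," *Proc. ISIT*, 2025.

[12] T. C. Cuvelier, T. Tanaka, and R. W. Heath Jr., "A lower-bound for variable-length source coding in linear-quadratic-Gaussian control with shared randomness," arXiv:2203.12467.

[13] J. Ziv, "On universal quantization," *IEEE Trans. Inf. Theory*, vol. 31, no. 3, 1985.

[14] R. Zamir and M. Feder, "On universal quantization by randomized uniform/lattice quantizers," *IEEE Trans. Inf. Theory*, vol. 38, no. 2, 1992.

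[15] S. Hill, F. Alajaji, T. Linder, and G. Flamich, "Rejection sampling is optimal for relative entropy coding," arXiv:2604.23076.

[16] G. Flamich, S. Hill, F. Alajaji, and T. Linder, "Functional information, optimal channel simulation and lossy source coding," arXiv:2611.20279.

[17] R. Venkataramanan and S. S. Pradhan, "Source coding with feed-forward: Rate-distortion theorems and error exponents for a general source," *IEEE Trans. Inf. Theory*, vol. 53, no. 6, 2007.

[18] M. Braverman and A. Garg, "Public vs private coin in bounded-round information," *Proc. ICALP*, 2014.

[19] Z. Zhang, E.-H. Yang, and V. K. Wei, "The redundancy of source coding with a fidelity criterion, Part one: Known statistics," *IEEE Trans. Inf. Theory*, vol. 43, no. 1, 1997.

[20] A. Bikelis, "Estimates of the remainder term in the central limit theorem," *Litovsk. Mat. Sb.*, vol. 6, pp. 323–346, 1966.
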